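# The Exact Threshold for Root-$n$ Inference on the Optimal Dynamic Treatment Value under Bounded Variation

Claude

*Autonomous unpublished manuscript*

Consider a trial that randomizes a first treatment, records intermediate covariates, randomizes a second treatment, and measures an outcome. The $V$-optimal value is the largest mean outcome attainable by rules that use only chosen tailoring variables $V$. Luedtke and van der Laan (2018), cited below as LvdL, gave a confidence interval for this value. It is valid when the regret of the fitted rule is $o_P(n^{-1/2})$. They suggested that this regret condition cannot be avoided. They also suggested that it is credible for rules driven by one biomarker, but needs strong smoothness in higher dimension.

We examine these suggestions in the model behind the highly adaptive lasso, where the blip functions (conditional treatment effects) have bounded sectional variation and may be discontinuous. We take the randomization probabilities as known and the outcome as bounded. We assume that the optimal rule is given by backward induction, as it is for nested tailoring variables. We also impose a margin condition with exponent $\beta$ that excludes ties. The case $\beta=1$ covers blips with bounded density. In this model, the usual route through $L_2$ rates gives inference only for $\beta>2$.

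Let $p$ be the larger of the dimensions of the tailoring variables at the two stages. Our main result is that

> **the $V$-optimal value is root-$n$ estimable throughout this model if and only if $\beta>1$, or $\beta=1$ and $p=1$.**

In these cases we construct uniformly valid confidence intervals, and an estimator that attains the nonparametric efficiency bound at every law. In all other cases, every estimator fails to be root-$n$ consistent at some fixed law.

At $\beta=1$, a single biomarker is therefore exactly the boundary. But the regret condition is not necessary for uniform inference. When $\beta=p=1$, every learner has regret of order at least $n^{-1/2}$ somewhere in the model. We nevertheless estimate the regret of a suitable learner to within $o_P(n^{-1/2})$ and add it back. Our procedures establish attainability, and we make no claim about their computational cost. Earlier work is discussed in Sect. 7.

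## 1 Optimal Dynamic Treatment Estimation Problem

We observe $n$ i.i.d. copies of $O=(L_1,A_1,L_2,A_2,Y)\sim P$. The covariates $L_j$ take values in unit cubes, $A_j\in\{0,1\}$, and $Y\in[0,1]$. There is no censoring. Let $g_j$ be the conditional probability of the observed $A_j$ given the past. The treatment mechanism is known and gives each treatment probability at least $\delta>0$.

Fix a subvector $V_1$ of $L_1$ and a subvector $V_2$ of $(L_1,L_2)$, with dimensions $p_1,p_2\ge1$, and put $p=\max(p_1,p_2)$. Write $X_1=V_1$ and $X_2=(A_1,V_2)$. A rule is a pair $d=(d_1(X_1),d_2(X_2))$ of binary functions. It may also use an independent uniform variable attached to each subject. Define

$$W=1/g_1,\qquad W^d=W\,I(A_1=d_1),\qquad Z_2=(2A_2-1)Y/g_2,$$
$$Z_1[f]=(2A_1-1)W\{(1-A_2)Y/g_2+f\}.$$

The mean outcome under $d$ is $\Psi_d=E[W^dI(A_2=d_2)Y/g_2]$. The target is $\psi=\sup_d\Psi_d$, and the regret of $d$ is $\rho(d)=\psi-\Psi_d$. The blip functions are

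$$\tau_2(X_2)=\frac{E[WZ_2\mid X_2]}{E[W\mid X_2]},\qquad \tau_1(X_1)=E\big[Z_1[\tau_2(X_2)_+]\mid X_1\big].$$

The sectional variation norm $\|f\|_v$ is the total variation of the signed measure $\nu$ for which $f(v)=\nu([0,v])$. Fix $\beta>0$, $M\ge1$ and $C_0\ge2\cdot8^\beta$. The model $\mathcal M(\beta)$ consists of all $P$ that satisfy the following conditions.

- **(A1)** $E[W\{Z_2-\tau_2(X_2)\}\mid X_1,X_2]=0$.
- **(A2)** The functions $\tau_1$, $\tau_2(0,\cdot)$ and $\tau_2(1,\cdot)$ have versions with $\|\cdot\|_v\le M$.
- **(A3)** $P(|\tau_j(X_j)|\le u)\le C_0u^\beta$ for all $u>0$ and $j=1,2$.

Condition (A1) is automatic when $V_2$ contains $V_1$. It also follows from the alternative condition (22.3) of LvdL. Condition (A3) combines their margin and nonexceptional law conditions, imposed under both first-stage treatments. The covariate distribution and the outcome regressions are otherwise unrestricted.

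"Uniformly" means uniformly over $\mathcal M(\beta)$. Constants $C$ depend only on the model and may change from line to line. For $e\in\{0,1\}$, write $\ell(e,x)=x_+-ex$.

**Lemma 1.** *Under (A1), the rule $d_0$ with $d_{0j}=I(\tau_j>0)$ is optimal, and*

$$\rho(d)=E\,\ell(d_1,\tau_1)+E[W^d\ell(d_2,\tau_2)].\tag{1}$$

## 2 Root-$n$ Estimability of the Mean Outcome Under the $V$-Optimal Rule

For $[0,1]$-valued functions $Q=(Q_1,Q_2)$ and $H=(L_1,A_1,L_2)$, define

$$\phi(d,Q)=Q_1(L_1,d_1)+W^d\{Q_2(H,d_2)-Q_1(L_1,A_1)\}+\frac{W^dI(A_2=d_2)}{g_2}\{Y-Q_2(H,A_2)\}.$$

Then $P\phi(d,Q)=\Psi_d$ for every $Q$. Let $Q_0$ consist of $Q_{02}=E[Y\mid H,A_2]$ and $Q_{01}=E[Q_{02}(H,d_{02})\mid L_1,A_1]$. The function $D^*=\phi(d_0,Q_0)-\psi$ is the nonparametric efficient influence curve of LvdL (Theorem 22.2).

**Theorem 1.**

*(i) Suppose that $\beta>1$, or that $\beta=p=1$. For any fixed $Q$ there is an estimator $\psi_n$ such that, uniformly,*

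$$\psi_n-\psi=(P_n-P)\phi(d_0,Q)+o_P(n^{-1/2}).\tag{2}$$

*Its Wald intervals are asymptotically valid, uniformly over laws at which $\operatorname{Var}\phi(d_0,Q)$ exceeds a given positive constant. There is also an estimator satisfying $\psi_n-\psi=P_nD^*+o_P(n^{-1/2})$ at every $P\in\mathcal M(\beta)$.*

*(ii) Suppose that $\beta<1$, or that $\beta=1$ and $p\ge2$. For every sequence of estimators there is a fixed $P\in\mathcal M(\beta)$ under which $\sqrt n(\psi_n-\psi)$ is not bounded in probability.*

For example, suppose that one biomarker is measured before each decision and that $\beta=1$. If each decision uses only the current measurement and (A1) holds, part (i) applies. If the second decision may use both measurements, part (ii) applies.

## 3 Statistical Inference

### 3.1 General Description of the Estimator

Split the data into a fixed number $J\ge2$ of folds of nearly equal size, and let $j(i)$ be the fold of observation $i$. From the data outside fold $j$, compute a rule $d^{(j)}$, regressions $Q^{(j)}$, and an estimate $\rho^{(j)}$ of $\rho(d^{(j)})$. Set

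$$\psi_n=\frac1n\sum_{i=1}^n\Big\{\phi(d^{(j(i))},Q^{(j(i))})(O_i)+\rho^{(j(i))}\Big\}.\tag{3}$$

The first term estimates the data-adaptive parameter of LvdL. The second estimates the distance from that parameter to $\psi$. The Wald interval uses the sample variance of the values of $\phi$ in (3).

Call a learned rule $d_n$ *consistent* if the probabilities that $d_{nj}\ne d_{0j}$ for a new subject, $j=1,2$, are $o_P(1)$ uniformly.

**Lemma 2.** *Suppose that a consistent learner $d_n$ and a statistic $\rho_n$ satisfy $\rho_n-\rho(d_n)=o_P(n^{-1/2})$ uniformly. Then (3) can be implemented so that all conclusions of Theorem 1(i) hold.*

### 3.2 Tailoring Variables of Any Dimension

**Theorem 2.** *For every $p$ and $\beta>0$ there is a consistent learner such that, with probability tending to one uniformly,*

$$\rho(d_n)\le C\left\{\frac{(\log n)^{p+1/2}}{n}\right\}^{(1+\beta)/(3+\beta)}.$$

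For $\beta>1$ this bound is $o(n^{-1/2})$, so Lemma 2 applies with $\rho_n=0$. By comparison, an $L_2$ blip rate of $n^{-1/3}$ in Theorem 22.5 of LvdL gives regret $n^{-2(1+\beta)/(6+3\beta)}$, which is $n^{-4/9}$ at $\beta=1$.

### 3.3 Estimating a Regret That Is Not Negligible

**Theorem 3.** *Let $\beta=p=1$.*

*(a) There are a consistent learner $d_n$ and a statistic $\rho_n$ such that $\rho_n-\rho(d_n)=o_P(n^{-1/2})$ uniformly.*

*(b) There is $c_0>0$ such that, for every learner and all large $n$, some $P\in\mathcal M(1)$ satisfies $P\{\rho(d_n)\ge c_0n^{-1/2}\}\ge c_0$.*

Section 6 gives the construction for part (a). It evaluates nonlinear statistics at several subsample sizes and extrapolates toward zero noise. The first blip depends on positive parts of second-stage blips, and both stages may be near a tie for the same subjects. A Fourier expansion turns this dependence into a product, whose factors can be corrected separately.

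### 3.4 Limits on Inference

**Theorem 4.** *Let $\alpha<-1$ if $p=1$, and let $\alpha<1/2$ if $p\ge2$. Put $r_n=\{(\log n)^\alpha/n\}^{(1+\beta)/(3+\beta)}$. Every sequence of estimators satisfies*

$$\liminf_n\sup_{P\in\mathcal M(\beta)}P(|\psi_n-\psi|\ge r_n)\ge1/3.$$

*Moreover, there is a single $P\in\mathcal M(\beta)$ with $\limsup_nP(|\psi_n-\psi|\ge r_n)\ge1/3$.*

For $\beta\le1$, Theorem 2 and the estimator (3) with $\rho^{(j)}=0$ match this rate up to logarithmic factors. At $\beta=1$ those factors decide the answer. Estimating a value saves one logarithm relative to learning signs. On the line, the variation needed to fit arbitrary bounded values at $m$ points is of order $m$. In the plane there is a saving of more than one logarithm, as the next lemma shows.

**Lemma 3.** *For all large $m$ there are $m$ points in $(0,1)^2$ at which every vector in $[-1,1]^m$ is interpolated by a linear combination $f$ of indicators $I(v\ge x)$ with*

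$$\|f\|_v\le Cm(\log\log m)^4/(\log m)^{3/2}.$$

## 4 Discussion

For blips of bounded sectional variation, Theorem 1 determines exactly when a two-stage trial supports root-$n$ inference on the optimal value. Any margin exponent above one suffices in every fixed dimension, without continuity of the blips. At exponent one, inference is possible for scalar tailoring variables even though no learner has uniformly negligible regret.

The failure for $\beta=1$ and $p\ge2$ is logarithmic. It uses covariate distributions that concentrate on small boxes, and we do not know whether it persists when the covariate density is bounded above and below. Our positive results do not cover ties, unknown treatment mechanisms, or more than two stages. The tuning sequence for Theorem 3(a) depends only on the model, but it comes from a diagonal argument and is not explicit.

## 5 Proofs

Besides standard concentration and testing inequalities, we use four published facts.

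- **(F1)** For every probability measure on a cube in $\mathbb R^p$ and every $s\ge2$, there are $s$ points whose empirical distribution function is uniformly within $C(\log s)^{p-1/2}/s$ of its distribution function (Aistleitner, Bilyk and Nikolov 2018, Theorem 1).
- **(F2)** Real weights on $m\ge2$ points in the plane can be rounded to multiples of $\varepsilon$ so that the sum over each box anchored at the origin changes by at most $C\varepsilon(\log m)^{3/2}$. This combines the discrepancy bound of Nikolov (2017) with the rounding theorem of Lovász, Spencer and Vesztergombi (1986).
- **(F3)** The mean of $k$ i.i.d. centered variables, bounded by $D$ and with variance $v^2$, can be coupled with a $N(0,v^2/k)$ variable at expected distance at most $CD/k$ (Goldstein 2010).
- **(F4)** A sum of $k$ independent random signs, with coefficients of modulus at least one, falls in a given interval of length $x\ge1$ with probability at most $Cx/\sqrt k$ (Erdős 1945).

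*Proof (Lemma 1).* We have $\Psi_d=E[W^d\{(1-A_2)Y/g_2+d_2Z_2\}]$. By (A1), $Z_2$ can be replaced by $\tau_2$. Substitute $d_2\tau_2=(\tau_2)_+-\ell(d_2,\tau_2)$ and use $W^d=(1-A_1)W+d_1(2A_1-1)W$. This gives

$$\Psi_d=\text{constant}+E[d_1\tau_1]-E[W^d\ell(d_2,\tau_2)],$$

which proves both claims. ∎

*Proof (Lemma 2).* Write $\phi_j=\phi(d^{(j)},Q^{(j)})$. Since $P\phi_j=\psi-\rho(d^{(j)})$,

$$\psi_n-\psi=\frac1n\sum_i\{\phi_{j(i)}(O_i)-P\phi_{j(i)}\}+o_P(n^{-1/2}).$$

First take $Q^{(j)}=Q$. Consistency gives $\|\phi_j-\phi(d_0,Q)\|_{L_2(P)}=o_P(1)$ uniformly. Chebyshev's inequality, conditional on each training sample, now gives (2). All summands are bounded, so variance consistency and the Berry–Esseen theorem give uniform coverage.

For the last assertion, reserve half of each training sample for fitting $Q^{(j)}$. Use histogram regressions, truncated to $[0,1]$, of $Y$ on $(H,A_2)$ and of $I(A_2=d^{(j)}_2)Y/g_2$ on $(L_1,A_1)$. With suitable bin widths, histograms are consistent at every law (Stone 1977). Replacing $d_2^{(j)}$ by $d_{02}$ changes the second histogram by $o_P(1)$ in $L_1(P)$, because cell averaging is a contraction in expectation. Hence $\phi_j\to\phi(d_0,Q_0)$ in $L_2(P)$ in probability, and the same argument applies. ∎

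*Proof (Theorem 2).* Split the sample into three equal parts. For an integer $s\ge2$, consider the rules

$$v\mapsto I\Big\{\sum_{i\le s}I(v\ge x_i)>\sum_{i\le s}I(v\ge x_i')\Big\}.$$

Each coordinate of each knot $x_i,x_i'$ is either 2 or a value of that coordinate observed in the first part. At stage two, allow a separate rule for each $A_1$. The resulting classes have log-cardinality at most $Cs\log n$.

Let $d_{n2}$ maximize the mean of $WZ_2d_2$ over the second part. Let $d_{n1}$ maximize the mean of $Z_1[d_{n2}Z_2]d_1$ over the third part. Put

$$R_1(d_1)=E\ell(d_1,\tau_1),\qquad R_2(d_2)=E[W\ell(d_2,\tau_2)],\qquad \gamma=s\log n/n,$$

and suppose $\gamma\le1$.

Represent a blip by its signed measure. Add mass at $(2,\dots,2)$ to the positive and negative parts until each has mass $M$. By (F1), some rule of the displayed form, with unrestricted knots, errs only where the blip has modulus at most $t=C(\log s)^{p-1/2}/s$. By (A3), its loss is at most $Ct^{1+\beta}$.

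Round the knot coordinates upward to allowed values. This changes the rule on at most $Cs$ coordinate slabs, none containing a point of the first part. With probability tending to one uniformly, every such slab has probability at most $C\log n/n$. Thus $\min R_j\le C(t^{1+\beta}+\gamma)$.

By (A3), $P(d_j\ne d_{0j})\le C_0u^\beta+R_j(d_j)/u$ for all $u>0$. Therefore

$$P(d_j\ne d_{0j})\le CR_j(d_j)^{\beta/(1+\beta)}.\tag{4}$$

Apply Bernstein's inequality and a union bound to the difference between the criterion at $d_j$ and at $d_{0j}$. With probability at least $1-1/n$, its sampling error is, for all $d_j$ in the class, at most

$$C\big\{\gamma R_j(d_j)^{\beta/(1+\beta)}\big\}^{1/2}+C\gamma\le\tfrac12R_j(d_j)+C\gamma^{(1+\beta)/(2+\beta)}.$$

At stage two, the expected difference is $-R_2(d_2)$. At stage one, by (A1), it is within $R_2(d_{n2})$ of $-R_1(d_1)$. Consequently,

$$\rho(d_n)\le R_1(d_{n1})+R_2(d_{n2})\le C\{t^{1+\beta}+\gamma^{(1+\beta)/(2+\beta)}\}.$$

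Take $s=\lceil(\log n)^{p-1/2}/t_n\rceil$, where $t_n^{3+\beta}=(\log n)^{p+1/2}/n$. Both terms are then $O(t_n^{1+\beta})$. Consistency follows from (4). ∎

*Proof (Lemma 3).* Let $k$ be large, and put $q=\lfloor k/(\log k)^4\rfloor$, $N=2^k$, $m=qN$ and $\eta=1/1000$. Draw $x_1,\dots,x_m$ independently and uniformly from $[0,1)$. For $w\in\mathbb R^m$, define

$$F_w(x,y)=\sum_{i\le y}w_iI(x_i\le x),\qquad \|w\|_*=\sup_{x,y}|F_w(x,y)|.$$

Note that $|w_i|\le2\|w\|_*$.

A *tile* at level $j$, for $2\le j<k$, is a dyadic interval of length $2^{-j}$ times one of the consecutive blocks of $q2^{j-2}$ indices. Each level has $4N$ tiles. Each tile contains a binomial number of the points $(x_i,i)$, with mean $q/4$. Let $\mathcal E$ be the event that at most $\eta kN$ tiles contain fewer than $q/8$ points. By Chebyshev's and Markov's inequalities, $\Pr(\mathcal E)\ge1/2$.

*Step 1: a fixed weight vector.* Fix $B\ge1$ and $w$. Call $i$ *active* if $1\le|w_i|\le B$, and suppose that at most $3\eta m$ indices are inactive. We show that, for an absolute $c_0>0$,

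$$\Pr\{\mathcal E,\ \|w\|_*\le c_0k\sqrt q\}\le2\exp(-c_0kN/B^2).\tag{5}$$

Place markers at heights $q,2q,\dots,Nq$, all initially assigned to $[0,1)$. We move them down the dyadic tree. At level $j$, each dyadic interval of length $2^{-j}$ will hold exactly one marker from each block of $2^j$ consecutive markers. Within an interval $\mathcal I$, pair the two markers $y<y'$ from the same block of $2^{j+1}$. Send one to each child of $\mathcal I$, which preserves the stated property. Write $\epsilon=1$ if $y'$ goes right, and $\epsilon=-1$ otherwise.

Let $S_j$ be the sum, over markers $y$, of the average of $F_w(\cdot,y)$ on the marker's interval at level $j$. Splitting a pair changes this sum by $\epsilon Z$, where

$$Z=\sum_{y<i\le y',\ x_i\in\mathcal I}w_i\min(u_i,1-u_i)$$

and $u_i\in[0,1)$ is the relative position of $x_i$ in $\mathcal I$. If $\chi_s(x)\in\{-1,1\}$ encodes the $s$th binary digit of $x$, then

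$$\min(u_i,1-u_i)=\tfrac14-\sum_{l\ge2}2^{-l-1}\chi_{j+1}(x_i)\chi_{j+l}(x_i).\tag{6}$$

Let $\mathcal F_s$ be generated by all inactive points and the first $s$ digits of the active points. At level $j$, put $Z'=E[Z\mid\mathcal F_{j+2}]$ and choose $\epsilon$ so that $\epsilon Z'=|Z'|$. By induction, the pairs at level $j$ are $\mathcal F_{j+1}$-measurable, and their boxes $\mathcal I\times(y,y']$ are disjoint. Summing over levels $0,\dots,k-1$ gives

$$2N\|w\|_*\ge S_k-S_0=\sum|Z'|+\sum\epsilon(Z-Z').\tag{7}$$

Call a pair *rich* if its box contains at least $q/16$ active points. At level $j$, the gaps $(y'-y)/q$ have mean $2^j$ and are less than $2^{j+1}$. Hence at least a third of the $N/2$ gaps are at least $2^{j-1}$. For $j\ge2$, each corresponding box contains a tile. At each level, at most $48\eta N$ tiles contain more than $q/16$ inactive points. So on $\mathcal E$ there are at least $(k-2)N/6-49\eta kN\ge kN/10$ rich pairs.

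Given $\mathcal F_{j+1}$, the variables $Z'$ at level $j$ are independent. By (6) and (F4), each rich pair satisfies $|Z'|\ge c_1\sqrt q$ with conditional probability at least $1/2$, for an absolute $c_1>0$. Let $n_1$ count the rich pairs and $n_2$ those satisfying this inequality. Since $e^{1/4}(1+e^{-1})/2<1$, successive conditioning gives $E\exp(n_1/4-n_2)\le1$. Outside an event of probability $e^{-kN/80}$, we therefore have $\sum|Z'|\ge c_1kN\sqrt q/80$ on $\mathcal E$.

By (6), the last sum in (7) has the form $\sum_s\sum_{i\text{ active}}\gamma_{si}\chi_s(x_i)$. Here $\gamma_{si}$ is $\mathcal F_{s-1}$-measurable and $|\gamma_{si}|\le B\min(1,2^{k-s})$. The squares of these bounds sum to at most $B^2m(k+1)$. By Azuma's inequality, the sum is below $-c_1kN\sqrt q/160$ with probability at most $\exp(-c_2kN/B^2)$. This proves (5).

*Step 2: all weights on a large subset.* Put $B=1+8\eta^{-2}\log k$. There are at most $(3k^4)^m$ vectors in $k^{-2}\mathbb Z^m\cap[-k^2,k^2]^m$. Since $kN/B^2$ is at least a constant times $m(\log k)^2$, a union bound in (5) gives the following. We can fix the points so that every such vector with at most $3\eta m$ inactive indices has $\|w\|_*>c_0k\sqrt q$.

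Put $\Gamma=k^{3/2}/(\log k)^4$. We claim that some index set $S$ with $|S|\ge\eta m$ satisfies

$$\|w\|_*\ge\Gamma\|w\|_1/m\quad\text{for all }w\text{ supported on }S.\tag{8}$$

Suppose not. A vector violating (8) has $\|w\|_\infty\le2\Gamma\|w\|_1/m$. Its $\lfloor m/(4\Gamma)\rfloor$ largest entries therefore carry at most half of its $\ell_1$ norm. Let $w_{(l)}$ be its $l$th largest modulus. Summing the harmonic series over the remaining ranks gives $lw_{(l)}\ge\|w\|_1/(4\log k)$ for some $l$. After rescaling, the vector has $l$ entries of modulus at least one, and $\|w\|_1\le4l\log k$.

Start with all indices, choose such a vector, remove those $l$ indices, and repeat until fewer than $\eta m$ remain. The chosen vectors $w^t$ satisfy $\sum_t\|w^t\|_1\le4m\log k$.

Form $w=\sum_t\xi_tw^t$, with independent $\xi_t$ uniform on $[-2/\eta,2/\eta]$. Each removed index has $|w_i|<2$ with probability at most $\eta$. So some realization has $|w_i|\ge2$ outside $2\eta m$ indices. It also satisfies

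$$\|w\|_1\le8\eta^{-1}m\log k,\qquad\|w\|_*\le8\eta^{-1}\Gamma\log k.$$

In particular, $|w_i|\le B-1$ outside $\eta m$ indices.

By (F2), round $w$ to $w'\in k^{-2}\mathbb Z^m$ with $\|w-w'\|_*\le1/2$. Each coordinate moves by at most one, so $w'$ is among the vectors covered by the union bound. But $\|w'\|_*\le Ck^{3/2}/(\log k)^3$, whereas $k\sqrt q$ is of order $k^{3/2}/(\log k)^2$. This contradiction proves (8).

By the separation theorem, (8) implies that $[-\Gamma/m,\Gamma/m]^S$ lies in the absolutely convex hull of the vectors $(I(x_i\le x,i\le y))_{i\in S}$. Mapping $(x_i,i)$ to $(1-x_i,1-i/(m+1))$ turns these into traces of indicators $I(v\ge x)$. Successive values of $m$ have bounded ratio, so passing to subsets gives every sufficiently large number of points. ∎

The lower bound also needs priors with many matching moments and light tails.

**Lemma 4.** *For all large $K$ there are probability laws $\pi_0,\pi_1$ on $\{j+\frac12:j\in\mathbb Z,\ |j|\le K\}$ whose moments agree up to order $K$. Their absolute moments of each fixed order are bounded in $K$, and $|E_{\pi_0}\Theta_+-E_{\pi_1}\Theta_+|\ge c_0>0$.*

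*Proof (Lemma 4).* Take a smooth $\varphi:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$ and has $\varphi(1)=1$. Let $B_K$ be its Bernstein polynomial of degree $K$. Define real symmetric coefficients $\nu_j$ by

$$\hat\nu(u)=\sum_{|j|\le K}\nu_je^{iju}=B_K(\sin^2(u/2)).$$

This function vanishes to order greater than $K$ at zero. Hence $\nu$ annihilates polynomials of degree at most $K$. Each derivative of $B_K$ is bounded in supremum norm by the corresponding derivative of $\varphi$. Thus $|\nu_j|\le C_r(1+|j|)^{-r}$ for every $r$. Also $\|\nu\|_1\ge\hat\nu(\pi)=1$.

Symmetry and Fejér's identity $|j|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos ju}{1-\cos u}\,du$ give

$$\sum_j\nu_j(j+\tfrac12)_+=\tfrac12\sum_j\nu_j|j|+\tfrac14\nu_0=-\frac1{8\pi}\int_{-\pi}^{\pi}\hat\nu(u)\cot^2(u/2)\,du.$$

This stays away from zero, because $B_K\ge0$ and $B_K\to\varphi$ uniformly. Normalize the positive and negative parts of $\nu$, and shift them by $1/2$. ∎

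*Proof (Theorem 4).* Choose a stage $j$ with $p_j=p$, and let $x$ consist of $\min(p,2)$ coordinates of $V_j$. Make all other covariate coordinates independent uniforms, and let $A_1$ have no effect on $L_2$. For a function $\tau$ with $|\tau|\le1/8$, let $Y$ be Bernoulli with conditional mean

$$\tfrac14+\tfrac14A_{3-j}+A_j\tau(x).$$

Then (A1) holds, $\tau_j=\tau$, $\tau_{3-j}=1/4$, and $\psi=1/2+E\tau(x)_+$.

Fix disjoint half-open boxes $\mathcal I_0,\mathcal I_1,\dots$ in the range of $x$. Initially let $x$ be uniform on $\mathcal I_0$, with $\tau=1/8$ there and $\tau=0$ elsewhere. The indicator of a box has variation at most 4, so $\|\tau\|_v\le1/2$.

*One perturbation.* Fix an unused box $\mathcal I$. Take $\alpha'>\alpha$ within the permitted range, with $\alpha'>0$ if $p\ge2$. Put

$$t^{3+\beta}=(\log n)^{\alpha'}/n,\qquad K=\lceil2\log n\rceil,\qquad m=\lceil48e^3Knt^{2+\beta}\rceil.$$

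Move probability $t^\beta$ from $\mathcal I_0$ to $m$ tiny boxes inside $\mathcal I$, in equal shares. Set $\tau=t\Theta_i$ on the $i$th tiny box, where the $\Theta_i$ are i.i.d. from $\pi_0$ or from $\pi_1$. For large $n$ these values have modulus at most $1/8$.

We first show that these values can be realized by a function supported on $\mathcal I$ with variation $o_P(1)$. Note that $tm\asymp(\log n)^{1+\alpha'}$. If $p=1$, indicators of the tiny intervals have expected total cost $Ctm\to0$.

If $p\ge2$, put the lower corners of the tiny boxes at the points of Lemma 3, rescaled into $\mathcal I$. Finitely many orthant indicators suffice for all interpolants, and we take the boxes so small that these indicators are constant on each. Let $T=(\log n)^{(1/2-\alpha')/2}$. Interpolate the values with $|\Theta_i|\le T$ by Lemma 3, using zero at the other points, and multiply by the indicator of $\mathcal I$. This costs at most

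$$CtTm(\log\log n)^4/(\log n)^{3/2}\to0.$$

Add the remaining values using indicators of their tiny boxes. The expected cost is at most $C_rtmT^{-r}$ for every $r$, and so tends to zero.

Next we compare the two mixtures. Condition on the box membership of each observation. With probability tending to one, each tiny box contains $N\le(24e^3Kt^2)^{-1}$ observations. Relative to $\Theta_i=0$, their likelihood ratio is $\prod_{l\le N}(1+t\Theta_i\zeta_l)$, where the $\zeta_l$ are i.i.d. and centered, with variance at most 6.

Products of the $\zeta_l$ over distinct subsets are orthogonal. By moment matching and $|\Theta_i|\le2K$, the squared $L_2$ distance between the two mixed likelihood ratios is at most

$$4\sum_{k>K}\binom Nk6^k(2Kt)^{2k}\le4\sum_{k>K}(24eNKt^2)^k\le Ce^{-2K}.$$

Summing the total variation distances over boxes, the two mixtures are within $Cme^{-K}+o(1)=o(1)$.

The prior means of $\psi$ differ by at least $c_0t^{1+\beta}$, while its prior standard deviations are $O(t^{1+\beta}/\sqrt m)$. Also $r_n=o(t^{1+\beta})$. Testing one mixture against the other shows that, under one prior, the average probability of $|\psi_n-\psi|\ge2r_n$ is at least $1/2-o(1)$.

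Hence, for any $\varepsilon>0$ and all large $n$, some realization adds variation at most $\varepsilon$ and satisfies

$$P(|\psi_n-\psi|\ge2r_n)\ge2/5.\tag{9}$$

Since $|t\Theta_i|\ge t/2$ and $C_0\ge2\cdot8^\beta$, this law satisfies (A3). Taking $\varepsilon=1/2$ proves the first assertion.

*A single law.* The preceding argument also applies after finitely many earlier perturbations have been fixed. Apply it successively in $\mathcal I_k$, at sample size $n_k$, with $\varepsilon=2^{-k-1}$. Choose $n_k$ so large that the moved masses satisfy $t_1^\beta\le1/4$ and

$$t_k^\beta\le\min(t_{k-1}^\beta/2,\ 2^{-k}n_{k-1}^{-2}).$$

The limiting law has $\|\tau\|_v\le1$. For $u<1/8$,

$$P(|\tau|\le u)\le\sum_{k:\,t_k\le2u}t_k^\beta\le2(2u)^\beta,$$

and (A3) is trivial for $u\ge1/8$. So the limit belongs to $\mathcal M(\beta)$. The perturbations after step $k$ change $\psi$ by at most $n_k^{-2}$, and change the law of $n_k$ observations by at most $1/n_k$ in total variation. Thus (9) gives the second assertion. ∎

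*Proof (Theorem 3(b)).* Use one perturbation as above, with $t=n^{-1/4}$, $m=\lfloor1/(4t)\rfloor$, and independent uniform signs $\Theta_i$. Every resulting law lies in $\mathcal M(1)$. Flipping one sign gives Kullback–Leibler divergence at most $Cn(t/m)t^2\le C$ for the whole sample.

Hence, averaged over the signs, any learner makes the wrong stage-$j$ decision for a new subject in the $i$th interval with probability bounded away from zero. The contribution of these intervals to (1) lies in $[0,t^2]$ and has mean at least a constant times $t^2$. The claim follows because $t^2=n^{-1/2}$. ∎

*Proof (Theorem 1).* Part (i) follows from Lemma 2, using Theorem 2 when $\beta>1$ and Theorem 3(a) when $\beta=p=1$. In the cases of part (ii), Theorem 4 permits a choice of $\alpha$ for which $\sqrt n\,r_n\to\infty$. ∎

## 6 Regret Estimator for Scalar Tailoring Variables

This section proves Theorem 3(a). We begin with the extrapolation step.

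**Lemma 5.** *Given $\kappa,D>0$, there are finitely many $s_r\in[1,2]$ and real weights $\omega_r$, summing to one, with the following property for all large $N$. Put $k_r=\lceil N/s_r^2\rceil$. Suppose that*

$$E\Big|\hat\theta(k)-\theta-\frac1k\sum_{i\le k}\zeta_i\Big|\le D/k\qquad(k\le N),$$

*where the $\zeta_i$ are i.i.d., centered, and bounded by $D$. Then every Lipschitz $f:\mathbb R\to\mathbb C$ satisfies*

$$\Big|\sum_r\omega_rEf(\hat\theta(k_r))-f(\theta)\Big|\le\kappa\operatorname{Lip}(f)N^{-1/2}.$$

*Proof (Lemma 5).* Let $\bar\Phi$ be the standard normal tail function. We claim that zero lies in the $L_1(0,\infty)$-closure of the affine hull of $\{\bar\Phi(\cdot/s):1\le s\le2\}$. Otherwise, by Hahn–Banach, some bounded $u$ satisfies $\int_0^\infty u(x)\bar\Phi(x/s)\,dx=1$ for $s\in[1,2]$. This integral is real analytic in $s>0$, so it equals one everywhere. But it is $O(s)$ as $s\to0$, a contradiction.

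Choose the weights so that $\|\sum_r\omega_r\bar\Phi(\cdot/s_r)\|_1\le\kappa/(4D)$. Let $G$ be standard normal and put $y=(\operatorname{Var}\zeta_1/N)^{1/2}$. By (F3), replacing each $\hat\theta(k_r)$ by $\theta+ys_rG$ changes the weighted sum by $O(\operatorname{Lip}(f)/N)$. Finally,

$$Ef(\theta+ysG)-f(\theta)=y\int_0^\infty\{f'(\theta+yx)-f'(\theta-yx)\}\bar\Phi(x/s)\,dx.$$

The weighted sum of these terms has modulus at most $\kappa\operatorname{Lip}(f)N^{-1/2}/2$. ∎

**Cells.** Fix an integer $R\ge1$. Below, $n$ is large relative to $R$. Constants $C_R$ may depend on $R$, but constants $C$ do not. Split the sample into six parts $\mathcal S_1,\dots,\mathcal S_6$, each of size $n'=\lfloor n/6\rfloor$, and put

$$m=\lceil R\sqrt n\rceil,\qquad N=\lfloor n'/(4m)\rfloor,\qquad\sigma=N^{-1/2}.$$

Thus $\sigma^2\asymp R/\sqrt n$ and $\sigma^2/m\asymp1/n$.

Append an independent uniform variable to each subject's $X_1$ and $X_2$, and order each range lexicographically. Use empirical quantiles from $\mathcal S_1$ to divide each range into $m$ intervals, called cells. We write $b$ for first-stage cells and $c$ for second-stage cells.

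With probability tending to one uniformly, every cell has probability in $[1/(2m),2/m]$. We condition on such a partition. Again with probability tending to one, each of $\mathcal S_2,\dots,\mathcal S_5$ has at least $N$ observations in every cell. The procedure uses only the first $N$, and returns arbitrary output if there are too few. For the analysis, extend these four parts to infinite i.i.d. sequences. The observations used are then i.i.d. within each cell, and independent across cells of the same partition.

Define

$$\theta_c=\frac{E[WZ_2\mid X_2\in c]}{E[W\mid X_2\in c]},\qquad\mu_b=E\big[Z_1[\theta(X_2)_+]\mid X_1\in b\big],$$

where $\theta(\cdot)$ and $\mu(\cdot)$ denote the corresponding step functions. The oscillations of either blip over its cells sum to at most $4M$. Since $\theta_c$ is a weighted average of $\tau_2$ over $c$,

$$E|\theta(X_2)-\tau_2(X_2)|+E|\mu(X_1)-\tau_1(X_1)|\le C/m.\tag{10}$$

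The ratio $\sum WZ_2/\sum W$ over $k$ observations in $c$ has $L_4$ error at most $C/\sqrt k$. Because $1\le W\le1/\delta$, it also satisfies the hypothesis of Lemma 5, with $\zeta=W(Z_2-\theta_c)/E[W\mid X_2\in c]$.

**The rule.** Let $\tilde\theta_c$ be this ratio, computed from $N$ observations of $\mathcal S_2$. Let $\tilde\mu_b$ average $Z_1[\tilde\theta(X_2)_+]$ over $N$ observations of $\mathcal S_3$ in $b$. Minkowski's inequality, conditional on $\mathcal S_3$, gives

$$\|\tilde\theta_c-\theta_c\|_4+\|\tilde\mu_b-\mu_b\|_4\le C\sigma.\tag{11}$$

Use the rule $d=d_n$ given by $d_1=I(\tilde\mu>0)$ and $d_2=I(\tilde\theta>0)$. Its expected loss at each stage is at most $C(\sigma+1/m)$, so it is consistent by (4). Define the uncertain cells and their total mass by

$$\mathcal B=\{b:|\tilde\mu_b|\le R\sigma\},\qquad\mathcal C=\{c:|\tilde\theta_c|\le R\sigma\},\qquad\Delta=\sum_{b\in\mathcal B}P(b)+\sum_{c\in\mathcal C}P(c).$$

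Put $e_b=1-2d_1(b)$, so that $\ell(d_1(b),x)=(e_bx)_+$.

**The correction.** Choose a real trigonometric polynomial $h(x)=\sum_lh_le^{i\xi_lx}$ such that $|h(x)-x_+|\le R^{-3}$ on $[-2R,2R]$ and $|h|\le3R$ everywhere. Apply Lemma 5 twice. Let $(\omega_r,k_r)$ have accuracy $\kappa=R^{-3}/(1+\|h'\|_\infty)$. Let $(\omega_r',k_r')$ have accuracy $\kappa'\le1$, chosen so that

$$(e^{\kappa'\Lambda}-1)\sum_r|\omega_r|\sum_l|h_l|\le R^{-3},\qquad\Lambda=\max_l|\xi_l|/\delta.\tag{12}$$

Let $\hat\theta_c(k)$ be the ratio estimator from the first $k$ observations of $\mathcal S_4$ in $c$. Set

$$T_c=\sum_r\omega_r\ell(d_2(c),\hat\theta_c(k_r)),\qquad G_c(z)=\sum_r\omega_r'\exp\{iz\hat\theta_c(k_r')_+/\sigma\}.$$

The average of $Z_1[\theta(X_2)_+]$ over the first $k$ observations of $\mathcal S_5$ in $b$ can be written as

$$\hat\mu_b(k)=\bar z_{bk}+\sum_c\lambda_{bkc}(\theta_c)_+.$$

Here $\bar z_{bk}$ averages $Z_1[0]$ and $\lambda_{bkc}$ averages $(2A_1-1)WI(X_2\in c)$. Both are observable, although $\hat\mu_b(k)$ is not. Define

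$$T_b=\sigma\operatorname{Re}\sum_{r,l}\omega_rh_l\exp(ie_b\xi_l\bar z_{bk_r}/\sigma)\prod_cG_c(e_b\xi_l\lambda_{bk_rc}).$$

Finally, let $\rho_n$ be the average over $\mathcal S_6$ of $I(b\in\mathcal B)T_b+W^dI(c\in\mathcal C)T_c$, where $b$ and $c$ are the subject's cells.

*Proof (Theorem 3(a)).*

*Step 1: restriction to uncertain cells.* Put $q_c=E[W^dI(X_2\in c)]\le P(c)/\delta$, and define

$$\bar\rho=\sum_{b\in\mathcal B}P(b)\sigma h(e_b\mu_b/\sigma)+\sum_{c\in\mathcal C}q_c\ell(d_2(c),\theta_c).$$

By (10), replacing the blips in (1) by $\mu$ and $\theta$ costs at most $C/m$. For a first-stage cell, write $x=|\mu_b|/\sigma$. Passing to its term in $\bar\rho$ causes three kinds of error.

- If $b\notin\mathcal B$ and the decision is wrong, the error is $\sigma x$. By (11), this has probability at most $C(R+x)^{-4}$.
- If $b\in\mathcal B$ and $x\le2R$, the error is at most $\sigma R^{-3}$.
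- If $b\in\mathcal B$ and $x>2R$, the error is at most $3\sigma x$. This has probability at most $Cx^{-4}$.

The expected error is therefore at most $C\sigma(R+x)^{-3}$. The same bound holds at stage two, where only the first kind of error occurs. The function $y\mapsto\sigma(R+|y|/\sigma)^{-3}$ is 3-Lipschitz. By (A3), its mean at either blip is at most $C\sigma^2R^{-2}$. Using (10) again,

$$E|\rho(d_n)-\bar\rho|\le C(\sigma^2R^{-2}+1/m)\le C/(R\sqrt n).\tag{13}$$

Similarly, (11) gives $\Pr(b\in\mathcal B)\le C\{1+|\mu_b|/(R\sigma)\}^{-4}$, and likewise for $\mathcal C$. This function has Lipschitz constant $C/(R\sigma)$. Hence

$$E\Delta\le C\{R\sigma+1/(mR\sigma)\}\le CR\sigma.\tag{14}$$

In Steps 2 and 3 we condition on $\mathcal S_1,\mathcal S_2,\mathcal S_3$.

*Step 2: the second stage.* The $T_c$ are independent and have variance at most $C_R\sigma^2$. By Lemma 5, their biases for $\ell(d_2(c),\theta_c)$ are at most $R^{-3}\sigma$. Thus $\sum_{c\in\mathcal C}q_cT_c$ estimates the second term of $\bar\rho$ with expected absolute error at most

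$$CR^{-3}\sigma\Delta+C_R\sigma\sqrt{\Delta/m}.\tag{15}$$

*Step 3: the first stage.* Define the unobservable statistics $T_b^*=\sigma\sum_r\omega_rh(e_b\hat\mu_b(k_r)/\sigma)$. They are independent and bounded by $C_R\sigma$. By Lemma 5, their biases for $\sigma h(e_b\mu_b/\sigma)$ are at most $R^{-3}\sigma$. So $\sum_{b\in\mathcal B}P(b)T_b^*$ estimates the first term of $\bar\rho$ within the bound (15). It remains to compare $T_b$ with $T_b^*$.

The functions $G_c$ are independent across $c$. Lemma 5 and the moment bound for the ratio estimator give

$$|EG_c(z)-e^{iz(\theta_c)_+/\sigma}|\le\kappa'|z|,\qquad\operatorname{Var}G_c(z)\le C_Rz^2.$$

For vectors $z,z'$ of $\ell_1$ norm at most $\Lambda$, it follows that

$$\Big|E\prod_cG_c(z_c)-\prod_ce^{iz_c(\theta_c)_+/\sigma}\Big|\le e^{\kappa'\Lambda}-1,\tag{16}$$

$$\Big|\operatorname{Cov}\Big(\prod_cG_c(z_c),\prod_cG_c(z_c')\Big)\Big|\le C_R\sum_c|z_cz_c'|.\tag{17}$$

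To verify (17), write the covariance as $\prod_c(u_c+v_c)-\prod_cu_c$, where $u_c$ is the product of the means and $v_c$ is the covariance in cell $c$. We have $|u_c|\le(1+|z_c|)(1+|z_c'|)$ and $|v_c|\le C_R|z_cz_c'|$. Telescoping bounds the difference by $\exp(2\Lambda+C_R\Lambda^2)\sum_c|v_c|$.

Since $\sum_c|\lambda_{bkc}|\le1/\delta$, (12) and (16) give

$$|E[T_b\mid\mathcal S_5]-T_b^*|\le R^{-3}\sigma.$$

Let $n_{bc}$ count how many of the first $N$ observations of $\mathcal S_5$ in $b$ have $X_2\in c$. Then $|\lambda_{bk_rc}|\le Cn_{bc}/N$, and (17) gives

$$\operatorname{Var}\Big(\sum_{b\in\mathcal B}P(b)T_b\ \Big|\ \mathcal S_5\Big)\le C_R\sigma^2\sum_c\Big(\sum_{b\in\mathcal B}P(b)\frac{n_{bc}}N\Big)^2.$$

For each $c$, the counts $n_{bc}$ are independent binomials. The expectation of the sum over $c$ is therefore at most

$$\sum_cP\big(X_1\in\textstyle\bigcup\mathcal B,\ X_2\in c\big)^2+\frac1N\displaystyle\sum_{b\in\mathcal B}P(b)^2\le\frac{4\Delta}m.$$

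Hence $\sum_{b\in\mathcal B}P(b)T_b$ also estimates the first term of $\bar\rho$ within the bound (15).

*Step 4: conclusion.* The preceding bounds show that $ET_b^2$ and $ET_c^2$ are at most $C_R$. Averaging over $\mathcal S_6$ therefore adds expected absolute error at most $C_R\sqrt{E\Delta/n}$. Combining this with (13)–(15),

$$E|\rho_n-\rho(d_n)|\le\frac C{R\sqrt n}+C_R\sqrt{\frac{R\sigma}n}.$$

For fixed $R$, the last term is $o(n^{-1/2})$. Restoring the events of vanishing probability that were set aside, Markov's inequality gives

$$\limsup_n\sup_{P\in\mathcal M(1)}P\{\sqrt n\,|\rho_n-\rho(d_n)|>R^{-1/2}\}\le CR^{-1/2}.$$

All bounds are uniform over the model. A deterministic sequence $R=R_n$ that increases sufficiently slowly therefore preserves consistency and gives $\rho_n-\rho(d_n)=o_P(n^{-1/2})$ uniformly. ∎

## 7 Notes and Further Reading

The estimand, its influence curve and the data-adaptive parameter come from van der Laan and Luedtke (2015) and LvdL. Luedtke and van der Laan (2016) and Shi, Lu and Song (2020) allow ties, but retain rate conditions on the fitted rule or blip. The softmax estimator of Whitehouse et al. (2026) also allows ties. With a bounded blip density, it requires an $L_2$ rate faster than $n^{-3/8}$. Chen, Chen and Gao (2025) assume a smooth blip, a regular decision boundary, and a supremum-norm rate $o_P(n^{-1/4})$. These rate conditions are not supplied by the $n^{-1/3}$ theory for bounded sectional variation (Bibaut and van der Laan 2019). To our knowledge, the threshold in Theorem 1 and the regret estimator in Theorem 3(a) are new.

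The exponent in Theorem 2 is the one that Audibert and Tsybakov (2007) obtain for classes with supremum-norm entropy of order $1/\varepsilon$. Our class has infinite supremum-norm entropy, and (F1) takes its place. The rest of that proof is the standard analysis of empirical risk minimization under a margin condition.

Moment matching and logarithmic gains for absolute-value functionals go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Han, Jiao and Mukherjee (2020). Lemma 5 is a generalized jackknife in the sense of Schucany, Gray and Owen (1971). Kong, Valiant and Brunskill (2020) showed, in linear models with Gaussian contexts, that an optimal value can be easier to estimate than an optimal rule.

We claim no novelty for the exponent $3/2$ in Lemma 3. It is the exponent of Talagrand's (1994) planar small ball theorem and of the entropy of planar distribution functions (Blei, Gao and Li 2007). Wei (2026) established it for Tusnády's problem by revealing one coordinate digit by digit, and Step 1 of our proof uses the same device. Wengiel (2026) and Lei (2026) extended Wei's theorem to all dimensions. We included a proof because interpolation requires arbitrary real weights rather than colorings.
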